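# Finding a Rare Good Action in Gaussian Process Bandits: The Optimal Speedup over Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study good-action identification under a stationary Gaussian process (GP) prior, when the good actions occupy a small fraction $\xi$ of a large $d$-dimensional domain. Random search needs order $1/\xi$ queries, and we determine how much adaptivity can save as $\xi\to0$. With noiseless queries, the optimal speedup has order $(\log\frac1\xi\cdot\log\log\frac1\xi)^{d/2}$ for the squared exponential kernel. For the Matérn kernel with smoothness $\nu\neq1$ it is larger, and we obtain the exact constant and the limit law of the search time. We also prove that the myopic PG and EG rules of Cai, Gomes and Scarlett are optimal up to a factor depending only on $d$. For Matérn kernels with $d\ge2$, PG misses the optimal constant, but a one-line modification attains it.

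## 1 Introduction

GP methods are used for black-box optimization because they are expected to need far fewer evaluations than blind sampling. Most of their theory measures this advantage through the rate of convergence to the maximum on a fixed domain. Cai et al. (2021) proposed a more modest goal, *good-action identification*, in which it suffices to find one point whose value exceeds a known threshold $\eta$. They introduced two rules for it, the *probability of being good* (PG) and the *expected improvement over good* (EG), and supported them by experiments.

In their main synthetic experiments, $\eta$ is set so that a fraction $\xi$ of the domain is good, and one records how many noiseless queries pass before a good action is sampled. This protocol has an obvious benchmark: uniform sampling succeeds after about $1/\xi$ queries, with no model at all. It is therefore natural to ask:

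> *How much faster than random search can a rare good action be found, and do the myopic rules achieve this speedup?*

We answer both parts for functions drawn from the prior. The speedup is a product of two factors. The first arises because good actions form tiny clumps at the tops of much wider peaks, and an adaptive algorithm need only find a peak. The second arises because a peak of height $\eta$ shifts the function by about $\eta k(\rho)$ at distance $\rho$, so a single query can notice it out to the radius $r$ where $k(r)=1/\eta$.

Our lower bounds show that there is no third factor. This is least obvious for the squared exponential (SE) kernel, whose sample paths are analytic, so that clustered noiseless queries reveal the function far away. Our upper bounds show that PG and EG collect both factors, although each looks only at the value of the next query.

### 1.1 Related Work

PG and EG are fixed-threshold versions of the rules of Kushner (1964) and Mockus et al. (1978). To our knowledge, no optimality guarantee was known for either. The theorems of Cai et al. (2021) concern the lenient regret of other algorithms, as does a recent Bayesian bound of Takeno and Iwazaki (2026). Minimax lower bounds (Scarlett et al., 2017; Ma and Scarlett, 2026) rely on observation noise and worst-case functions. Noiseless Bayesian analyses (Grünewälder et al., 2010; de Freitas et al., 2012; Grill et al., 2018) fix the domain and let the error tend to zero.

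The closest work in its regime is that of Wüthrich et al. (2021), who bound the Bayesian simple regret when the domain is too large to cover. In our setting, such bounds concern the leading term $\sqrt{2\log T}$ of the best value after $T$ queries, which random search also attains.

In active search with general priors, myopic rules can be worse than optimal by an arbitrary factor (Garnett et al., 2012). Our restart rule borrows from search among independent populations (Lai et al., 2011; Malloy et al., 2013), where unpromising candidates are abandoned for new ones.

Finally, the clumping of high excursions is classical (Pickands, 1969; Aldous, 1989; Piterbarg, 1996). That theory treats fixed sets, whereas we must handle sets chosen after observing the field.

## 2 Problem Setup

Let $f\sim\mathrm{GP}(0,k)$ have continuous paths on $D=[0,M]^d$, where $M$ is an integer. The kernel has unit variance and unit length-scale; equivalently, the domain is $[0,1]^d$ and the length-scale is $1/M$. We write $k(\rho)$ for its value at distance $\rho$, and consider

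$$k_{\rm SE}(\rho)=e^{-\rho^2/2},\qquad k_\nu(\rho)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\sqrt{2\nu}\rho)^\nu K_\nu(\sqrt{2\nu}\rho)\quad(\nu\ne1).$$

Set $\bar\nu=\min\{\nu,1\}$ for the Matérn kernel and $\bar\nu=1$ for the SE kernel.

In round $t$, a possibly randomized algorithm selects $x_t\in D$ and observes $f(x_t)$. The posterior mean and variance after $t$ rounds are $\mu_t$ and $\sigma_t^2$, and $\mathbb P_t,\mathbb E_t$ refer to this posterior. We write $B(x,\rho)$ for a Euclidean ball, $\omega_d$ for the volume of the unit ball, and $\Psi$ for the standard normal upper tail.

### 2.1 Rare Good Actions

An action is *good* if $f(x)\ge\eta$, so the expected fraction of good actions is $\xi=\Psi(\eta)$. The performance measure is

$$N=\min\{t: f(x_t)\ge\eta\}.$$

Every non-adaptive algorithm has $\mathbb P[N\le T]\le T\xi$.

Divide $D$ into $|D|=M^d$ closed unit cubes, called *cells*. A cell is *occupied* if it contains a good action. Our results are expressed through

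$$\Lambda=\mathbb P[\text{a given cell is occupied}],\qquad V=\omega_dr^d,\quad\text{where }k(r)=1/\eta .$$

The size of $\Lambda$ is given by the following classical theorem, which applies to our kernels with $\alpha=2\bar\nu$.

**Lemma 1.** (Pickands, 1969; Piterbarg, 1996, Thm. 7.1) *Let $f$ be a continuous centered stationary Gaussian field with $k(\rho)=1-c\rho^\alpha+o(\rho^\alpha)$ as $\rho\to0$, where $c>0$ and $0<\alpha\le2$, and with $k(\rho)<1$ for $\rho>0$. There is a constant $H\in(0,\infty)$ such that every fixed finite union of cells $U$ satisfies*

$$\mathbb P\big[\max\nolimits_Uf\ge u\big]\sim H\,\mathrm{vol}(U)\,u^{2d/\alpha}\Psi(u)\qquad(u\to\infty).$$

*If $\alpha=2$, then $H=(c/\pi)^{d/2}$.*

We fix $k$ and $d$, and let $\eta\to\infty$ with

$$\Lambda|D|\to\infty,\qquad |D|\le\xi^{-O(1)}.\tag{1}$$

The first condition says that the expected number of occupied cells diverges. The second says that $\eta$ is at least a constant fraction of $\sqrt{2\log|D|}$, the typical size of $\max_Df$.

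### 2.2 The PG and EG Algorithms

Define

$$p_t(x)=\mathbb P_t[f(x)\ge\eta],\qquad p_t^+(x)=\mathbb P_t[f(x)\ge\eta+\eta^{-2}].$$

PG chooses $x_t$ to maximize $p_{t-1}(x)$, and EG chooses it to maximize $\mathbb E_{t-1}[(f(x)-\eta)_+]$. We call an algorithm *greedy* if

$$p_{t-1}(x_t)\ge\eta^{-2}\sup_{x\in D}p^+_{t-1}(x)\quad\text{for all }t\le N.\tag{2}$$

PG is clearly greedy. EG is greedy for $\eta\ge2$. Indeed, its score is everywhere at least $\eta^{-2}p^+_{t-1}$. Where $\mu_{t-1}<\eta$ the score is at most $p_{t-1}$, and elsewhere $p_{t-1}\ge\frac12$.

### 2.3 PG with Restarts

Let $L=\exp((\log\eta)^{3/2})$, and list the points of a grid of spacing $3r$ in $[r,M-r]^d$. In round $t$, the algorithm acts as follows:

- (i) If $\max_xp_{t-1}(x)\ge L\xi$, it selects the PG action.
- (ii) Otherwise, it selects the next grid point on the list.

By (1), the list is not exhausted within the budgets considered below.

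## 3 Bounds on the Time to Find a Good Action

Throughout this section we assume (1), fix $s>0$, and set

$$T=\Big\lfloor\frac{s}{\Lambda V}\Big\rfloor .$$

All $o(1)$ terms are uniform over the algorithms concerned. The proofs are in Appendix A.

### 3.1 Guarantee for PG and EG

**Theorem 1.** (Greedy Algorithms) *For the SE and Matérn kernels, every greedy algorithm, including PG and EG, satisfies*

$$\mathbb P[N\le T]\ge1-e^{-4^{-d}s}-o(1).$$

Thus $O(1/(\Lambda V))$ queries suffice for any fixed success probability below one, a speedup of order $\Lambda V/\xi$ over random search.

**Specialization to the SE and Matérn kernels.** Since $\eta^2\sim2\log\frac1\xi$, Lemma 1 gives

$$\frac{\Lambda V}{\xi}\sim\frac{\big(\log\frac1\xi\cdot\log\log\frac1\xi\big)^{d/2}}{\Gamma(1+d/2)}\qquad\text{(SE)},$$

$$\frac{\Lambda V}{\xi}\sim H\omega_d\Big(2\log\frac1\xi\Big)^{\frac{d}{2\bar\nu}}\Big(\frac{\log\log\frac1\xi}{2\sqrt{2\nu}}\Big)^d\qquad\text{(Matérn)}.$$

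**Discussion.** An ordinary observation makes $p_t$ far smaller than $\xi$ on a ball of radius about $r$, even though it barely changes the variance on most of that ball. A greedy algorithm therefore keeps nearly all of its queries at least about $r$ apart. If a ball does contain a peak, then $p_t$ becomes and remains far larger than $\xi$ there. The algorithm then succeeds within a negligible fraction of the budget, whatever route it takes.

### 3.2 Guarantee for PG with Restarts

**Theorem 2.** (PG with Restarts) *For the SE and Matérn kernels, the algorithm of Section 2.3 satisfies*

$$\mathbb P[N\le T]\ge1-e^{-s}-o(1).$$

The improvement over Theorem 1 comes from examining disjoint balls of the full radius $r$.

### 3.3 Algorithm-Independent Lower Bounds

**Theorem 3.** (Lower Bounds on the Search Time) *Every algorithm satisfies the following.*

- *(i) For the Matérn kernel, $\mathbb P[N\le T]\le1-e^{-s}+o(1)$.*
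- *(ii) For the SE kernel, $\mathbb P[N\le T]\le\kappa_ds+o(1)$, where $\kappa_d=(4\pi e/d)^{d/2}/\omega_d$.*

These bounds also hold for noisy observations, since a noiseless algorithm can add its own noise.

**Comparison to the upper bounds.** For both kernels, the optimal budget for a fixed success probability is $\Theta(1/(\Lambda V))$, and PG and EG attain it. For the Matérn kernel, Theorems 2 and 3 match exactly. Under PG with restarts, $\Lambda VN$ converges in law to a unit exponential, and no algorithm improves on any quantile of this limit.

The usual ordering of the kernels is reversed here. For the same small $\xi$, the search is asymptotically faster under each Matérn prior than under the SE prior. Slower decay of correlations makes peaks visible from farther away, and roughness ($\nu<1$) spreads the same good volume over more peaks.

### 3.4 The Cost of Myopia

Cai et al. (2021) ask when non-myopic methods can help. For Matérn priors in our regime, Theorems 1 and 3 show that they save at most a factor of $4^d$ over PG. The next result shows that they do save a constant factor.

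**Theorem 4.** (PG Misses the Optimal Constant) *For each $d\ge2$ there is $c_d>0$ such that, for the Matérn kernel, PG satisfies*

$$\mathbb P[N\le T]\le1-e^{-(1-c_d)s}+o(1).$$

The reason is that a mildly positive observation draws PG to the edge of the ball it has just examined, so consecutive balls overlap.

## 4 Conclusion

We have determined the optimal speedup over random search for finding a rare good action under SE and Matérn priors, and shown that PG and EG attain it up to constants. The results are asymptotic with slowly decaying errors, and are not numerical predictions for values such as $\xi=\frac1{100}$. We have not determined the exact constant for the SE kernel or for PG, and our upper bounds do not cover noisy observations.

# Supplementary Material

## A Proofs of Main Results

Besides Lemma 1, we use Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007). We take $\eta$ large and set

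$$a=\log\eta,\qquad\delta=\frac1{\eta a^2},\qquad w=\frac1{\eta a},\qquad L=e^{a^{3/2}}.$$

Define $r_-$ by $k(r_-)=a/\eta$, so that $r_-\sim r$. A quantity is *negligible* if it is $O(\eta^{-K})$ for every $K$. Examples are $1/L$ and $L^2e^{-ca^2}$ for fixed $c>0$. Lemma 1 gives $\eta^{-O(1)}\le\xi T\le1$.

Let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ observations, so that $x_t$ is $\mathcal F_{t-1}$-measurable. After round $N$, we let the algorithm repeat its last query.

### A.1 Auxiliary Results

Write $k_x=k(\|\cdot-x\|)$. For $X\subset\mathbb R^d$, let $q_X(x)$ be the squared norm, in the reproducing kernel Hilbert space (RKHS), of the projection of $k_x$ onto the closed span of $\{k_y:y\in X\}$. This is the variance at $x$ explained by observing $X$. In particular, $q_t:=q_{\{x_1,\dots,x_t\}}=1-\sigma_t^2$.

The function $q_X$ increases with $X$, and $q_X(x)\ge k(\|x-y\|)^2$ for $y\in X$. Also,

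$$\big|\sqrt{q_X(x)}-\sqrt{q_X(y)}\big|\le\|k_x-k_y\|_k=O(\|x-y\|^{\bar\nu}).$$

For finite $X$, we have

$$\int_{\mathbb R^d}q_X\le|X|\int_{\mathbb R^d}k_0.\tag{3}$$

To see this, write $q_X=\sum_je_j^2$ for an orthonormal basis $(e_j)$ of the span. Each $\int e_j^2$ is at most the supremum of the Fourier transform of $k_0$, which is $\int k_0$.

**Lemma 2.** (Reach of a Set of Queries) *To each finite $X$ one can assign a family of* reached *cells, increasing with $X$, such that the following hold for some $r_+\sim r$.*

- *(i) On every unreached cell, $q_X\le\delta^2$.*
- *(ii) At most $(\kappa+o(1))|X|V$ cells are reached, where $\kappa=1$ (Matérn) or $\kappa=\kappa_d$ (SE).*
- *(iii) For each finite $Y$ there is a family of at most $\eta^{O(1)}|Y|$ cells such that, for every $r_-$-separated $X$, all other cells reached by $X\cup Y$ are within distance $r_+$ of $X$.*

*For the Matérn kernel, the reached cells are those at distance less than $r_+$ from $X$, and (i) also holds for infinite $X$.*

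*Proof.* **Matérn kernel.** Suppose that $\mathrm{dist}(x,X)\ge R\ge2$. Let $\chi$ be a smooth cutoff that vanishes on $B(x,R-1)$, equals one at distance at least $R$ from $x$, and has derivatives bounded independently of $R$. Since $\chi k_x=k_x$ on $X$, the two functions have the same projection, so $q_X(x)\le\|\chi k_x\|_k^2$.

The RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$. Each derivative of $k_x$ is $O(\rho^{O(1)}e^{-\sqrt{2\nu}\rho})$ at distance $\rho\ge1$. Hence $\sqrt{q_X(x)}\le R^{O(1)}e^{-\sqrt{2\nu}R}$. This is at most $\delta$ for all $R\ge r_+$, with a suitable $r_+\sim a/\sqrt{2\nu}\sim r$. All three claims follow.

**SE kernel.** Declare a cell reached if $q_X>\delta^2$ somewhere on it, so that (i) holds. If $k=k'k''$ for unit-variance kernels $k'$ and $k''$, then

$$q^{k}_X\le q^{k'}_X\,q^{k''}_X,\qquad q^k_{X\cup Y}\le q^{k'}_X+q^{k''}_Y.\tag{4}$$

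To prove this, represent $k$ by the tensor product of the two feature maps (Aronszajn, 1950). Let $S'_X$ and $S''_X$ be the spans of the features of $X$ in the two factors. The product features of $X$ lie in $S'_X\otimes S''_X$, which gives the first inequality. Those of $X\cup Y$ are orthogonal to $(S'_X)^\perp\otimes(S''_Y)^\perp$. Hence $1-q^k_{X\cup Y}\ge(1-q^{k'}_X)(1-q^{k''}_Y)$, which gives the second.

For (ii), let $n=\lceil2r^2/d\rceil$, and let $\tilde q$ be $q_X$ computed for the kernel $k^{1/n}$. By (4), $q_X\le\tilde q^{\,n}$. Since $\delta^2=e^{-(1+o(1))r^2}$, every reached cell has a point with $\tilde q\ge e^{-d/2}-o(1)$. The function $\sqrt{\tilde q}$ is $n^{-1/2}$-Lipschitz, so a bound of the same form holds on the whole cell. By (3), $\int\tilde q\le|X|(2\pi n)^{d/2}$, and (ii) follows.

For (iii), use (4) with $k'=k^{1-1/r}$ and $k''=k^{1/r}$. By (3) and the Lipschitz property, $q_Y^{k''}$ exceeds $\delta^2/2$ in at most $\eta^{O(1)}|Y|$ cells. Since $r_-\to\infty$, the $k'$-Gram matrix of $X$ has off-diagonal row sums at most $\frac12$, so its eigenvalues are at least $\frac12$. With $R=\mathrm{dist}(x,X)$, this gives

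$$q_X^{k'}(x)\le2\sum_{y\in X}e^{-(1-1/r)\|x-y\|^2}\le O(r^{d/2})\,e^{-(1-2/r)R^2}.$$

The right-hand side is at most $\delta^2/2$ when $R\ge r_+:=r+3$. ∎

**Lemma 3.** (Weak Conditioning) *Let $U$ be a union of $m\le\eta$ cells. Let $F$ be a continuous Gaussian field with covariance $k-k'$, where $k'$ is a covariance with $k'(x,x)\le\delta^2$ on $U$.*

- *(i) If $|\mathbb EF|\le2w$ on $U$ and $|u-\eta|\le w$, then $\mathbb P[\max_UF\ge u]=(1+o(1))m\Lambda$.*
- *(ii) If $|\mathbb EF|\le jw$ on $U$ with $j\ge1$, then $\mathbb P[\max_UF\ge\eta-w]=O(e^jm\Lambda)$, uniformly in $j$.*

*Proof.* Let $\pi(u)=\mathbb P[\max_Uf\ge u]$. Lemma 1 and a union bound give

$$\pi(\eta-v)=O(m\Lambda e^{\eta v})\quad\text{uniformly in }v\ge0.\tag{5}$$

For $u=\eta+O(w)$, a single cell exceeds $u$ with probability $(1+o(1))\Lambda$. Two touching cells both do so with probability $o(\Lambda)$, by Lemma 1 applied to their union. Two non-touching cells both do so with probability at most $\xi^{1+c}$ for some $c>0$. This follows from Borell–TIS applied to $f(x)+f(y)$, whose variance is at most $2+2k(1)<4$. Bonferroni's inequalities now give $\pi(u)=(1+o(1))m\Lambda$.

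Let $g=F-\mathbb EF$, and let $h\sim\mathrm{GP}(0,k')$ be independent of $g$, so that $g+h$ has the law of $f$. The increments of $h$ have variance at most that of the increments of $f$. Dudley's bound therefore gives $\mathbb E\max_U|h|=O(\delta\sqrt a)$. Since $w=a\delta$, Borell–TIS gives

$$\mathbb P[\max\nolimits_U|h|>jw]\le e^{-j^2a^2/4}\qquad(j\ge1).\tag{6}$$

Write $G(u)=\mathbb P[\max_Ug\ge u]$. By independence, for every $u$,

$$(1-e^{-a^2/4})\,G(u)\le\pi(u-w),\qquad\pi(u+w)\le G(u)+\sum_{j\ge1}e^{-j^2a^2/4}\,G(u-jw).$$

The first inequality and (5) prove (ii). They also show that the sum is $o(m\Lambda)$ when $u=\eta+O(w)$. Hence $G(u)=(1+o(1))m\Lambda$ for such $u$, which proves (i). ∎

To pass from points to sets of positive volume, let $Q$ be the largest Hölder seminorm of order $\bar\nu/2$ of $f$ on a cell. The seminorm on one cell has Gaussian tails, so $\mathbb Ee^Q=O(|D|)$. Define the event

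$$\mathcal E=\{Q\le\eta^3\text{ and }\mathbb E_tQ\le\eta^3\text{ for all }t\}.$$

By Jensen's and Doob's inequalities, $\mathbb P[\mathcal E^c]=O(|D|e^{-\eta^3})$. In view of (1), $\mathcal E^c$ contributes at most $e^{-\eta^3/2}$ to any expected number of cells, and we absorb this term without comment. On $\mathcal E$, the functions $f$ and $\mu_t=\mathbb E_tf$ have Hölder seminorm at most $\eta^3$ on every cell.

**Lemma 4.** (Deviations of the Posterior Mean) *Let $0<\theta\le\eta^2$ and $v\ge2$. Let $n$ be the number of cells containing a point $x$ with*

$$\theta|\mu_t(x)|-\tfrac12\theta^2q_t(x)\ge v\quad\text{for some }t\le T.\tag{7}$$

*Then $\mathbb E[n\mathbf 1_{\mathcal E}]\le\eta^{O(1)}Te^{-v}$, uniformly in $\theta$ and $v$.*

*Proof.* Fix $x$. Given $\mathcal F_{t-1}$, the increment $\mu_t(x)-\mu_{t-1}(x)$ is centered Gaussian with variance $q_t(x)-q_{t-1}(x)$. Hence $\cosh(\theta\mu_t)e^{-\theta^2q_t/2}$ is a martingale with mean one. Let $\tau$ be the first time the inequality in (7) holds with $v-1$ in place of $v$, capped at $T$. Then

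$$\mathbb E\big[(\cosh(\theta\mu_\tau)-1)e^{-\theta^2q_\tau/2}\big]=\mathbb E\big[1-e^{-\theta^2q_\tau/2}\big]\le\tfrac12\theta^2\,\mathbb Eq_T(x).$$

Since $\cosh u-1\ge e^u/6$ for $u\ge1$, the level $v-1$ is attained with probability at most $3\theta^2e^{1-v}\mathbb Eq_T(x)$. By (3), the set of points attaining it has expected volume $O(\theta^2Te^{-v})$. On $\mathcal E$, Hölder continuity shows that each cell counted by $n$ contains volume at least $\eta^{-O(1)}$ of this set. ∎

We use the following terms for cells:

- A cell is *clean at time $t$* if it is unreached by $\{x_1,\dots,x_t\}$ and $|\mu_t|\le w$ on it. On such a cell, $p_t$ and $p_t^+$ both equal $(1+o(1))\xi$.
- A cell is *deviant* if, at some time $t\le T$, it is unreached but not clean.
- A cell is *marginal* if the maximum of $f$ on it lies in $[\eta-\eta^{-2},\eta+2\eta^{-2})$.

We also need the set of points that remain plausible after being examined:

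$$\mathcal A=\{x\in D:\ q_t(x)\ge a^2/\eta^2\text{ and }p_t(x)\ge\xi/L\text{ for some }t\le T\}.$$

**Lemma 5.** (Counting Cells) *For every algorithm, the following hold.*

- *(i) The expected number of deviant cells is a negligible fraction of $T$. The expected number of deviant cells on which $\max f\ge\eta-\eta^{-2}$ is $o(1)$.*
- *(ii) Among the cells reached by time $T$, the expected number that are occupied is at most $\kappa s+o(1)$, and the expected number that are marginal is $o(1)$.*
- *(iii) The expected number of cells meeting $\mathcal A$ is at most $\eta^{O(1)}Te^{-a^2/10}$.*

*Proof.* (i) Let $n_j$ count the cells that, at some time $t\le T$, are unreached and have $\max|\mu_t|>jw$. Lemma 4 with $\theta=\eta a^3$ gives $\mathbb E[n_j\mathbf 1_{\mathcal E}]\le\eta^{O(1)}Te^{-ja^2/2}$ for $j\ge1$. The case $j=1$ is the first claim. For the second, apply Lemma 3(ii) to the posterior at the first time each cell is unreached but not clean. The resulting bound is $O(\Lambda)\sum_je^j\,\mathbb E[n_j\mathbf 1_{\mathcal E}]=o(1)$.

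(ii) Let $\tau_C$ be the first time that the cell $C$ is reached. The event $\{\tau_C=t\}$ belongs to $\mathcal F_{t-1}$. If $C$ is clean at time $t-1$, Lemma 3(i) shows that it is occupied with conditional probability $(1+o(1))\Lambda$, and marginal with conditional probability $o(\Lambda)$. By Lemma 2(ii), at most $(\kappa s+o(1))/\Lambda$ cells are reached. Cells that are not clean at time $\tau_C-1$ are deviant, and are covered by (i).

(iii) We have $\Psi(\eta+v)\le\xi e^{-\eta v}$ for $v\ge0$. Hence $p_t(x)\ge\xi/L$ implies $\eta-\mu_t\le\sigma_t(\eta+a^{3/2}/\eta)$. Using $\sigma_t\le1-q_t/2$, we get $\mu_t\ge\eta q_t/2-a^{3/2}/\eta$. At a point of $\mathcal A$, the choice $\theta=\eta/2$ therefore gives

$$\theta\mu_t-\tfrac12\theta^2q_t\ge\tfrac18\eta^2q_t-\tfrac12a^{3/2}\ge a^2/10.$$

Now apply Lemma 4. ∎

### A.2 Bounding the Number of Irregular Rounds

In this subsection and the next, the algorithm is either greedy or PG with restarts. Call a round $t\le\min\{N,T\}$ *quiet* if $p_{t-1}(x_t)<L\xi$, and *loud* otherwise. For both types of algorithm,

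$$\sup\nolimits_xp^+_{t-1}(x)\le L^2\xi\quad\text{in every quiet round.}\tag{8}$$

A cell is *missed* if $\max f\ge\eta+2\eta^{-2}$ on it, and there is a quiet round $t$ with $q_{t-1}\ge a^2/\eta^2$ on the whole cell. The condition on $q_{t-1}$ holds whenever the cell lies in $B(x_i,r_-)$ for some $i<t$.

**Lemma 6.** (Examined Peaks Are Not Missed) *The expected number of missed cells is $o(1)$.*

*Proof.* For $x\in D$, let $\tau_x$ be the first time that $q_t(x)\ge a^2/\eta^2$ and $p_t^+(x)\le L^2\xi$. Let

$$S=\{x\in D:\tau_x\le T,\ f(x)\ge\eta+\eta^{-2}\}.$$

Splitting according to whether $p^+_{\tau_x}(x)<\xi/L$, we obtain

$$\mathbb P[x\in S]=\mathbb E\big[p^+_{\tau_x}(x)\mathbf 1\{\tau_x\le T\}\big]\le\frac\xi L\,\mathbb P\Big[q_T(x)\ge\frac{a^2}{\eta^2}\Big]+L^2\xi\,\mathbb P[x\in\mathcal A].$$

Integrating over $x$ with (3) and Lemma 5(iii) gives

$$\mathbb E\,\mathrm{vol}(S)\le\eta^{O(1)}\xi T\big(L^{-1}+L^2e^{-a^2/10}\big),$$

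which is negligible. On $\mathcal E$, each missed cell contains volume at least $\eta^{-O(1)}$ of $S$, by (8) and the Hölder continuity of $f$. ∎

For PG with restarts, call every quiet round *regular*. For a greedy algorithm, call a quiet round *regular* if $q_{t-1}(x_t)<a^2/\eta^2$. In both cases the regular queries are $r_-$-separated. All other rounds $t\le\min\{N,T\}$ are *irregular*.

**Lemma 7.** (Few Irregular Rounds) *For every $K$, the number of irregular rounds is $o(T\eta^{-K})$ in probability.*

*Proof.* Since $\sum_t\mathbb E[p_{t-1}(x_t)\mathbf 1\{t\le N\}]=\sum_t\mathbb P[N=t]\le1$, the expected number of loud rounds is at most $1/(L\xi)$. This is a negligible fraction of $T$, which settles the case of restarts.

Now consider a greedy algorithm. With probability $1-o(1)$, all of the following hold:

- Some cell is clean at all times $t\le T$, by (1) and Lemmas 2(ii) and 5(i).
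- No reached cell is marginal and no cell is missed, by Lemmas 5(ii) and 6.
- $f(x_t)\ge\mu_{t-1}(x_t)-2\eta\sigma_{t-1}(x_t)$ for all $t\le T$, because $T\Psi(2\eta)\to0$.

The first property and (2) give $p_{t-1}(x_t)\ge\xi/L$ for all $t\le\min\{N,T\}$. Hence every quiet irregular query lies in $\mathcal A$. We count these queries in two groups.

If $\sigma_{t-1}(x_t)\ge\eta^{-4}$, then $x_t$ is at distance at least $\eta^{-O(1)}$ from every earlier query. Each cell thus contains at most $\eta^{O(1)}$ such queries, and Lemma 5(iii) bounds their total as required.

If $\sigma_{t-1}(x_t)<\eta^{-4}$, then $p_{t-1}(x_t)\ge\xi/L$ gives $\mu_{t-1}(x_t)\ge\eta-2\eta^{-3}$, so $f(x_t)\ge\eta-\eta^{-2}$. The cell of $x_t$ is reached and not marginal, so its maximum is at least $\eta+2\eta^{-2}$. Since this cell is not missed, no later round is quiet. The second group therefore has at most one member. ∎

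### A.3 Proofs of Theorems 1 and 2

Let $U_t$ be the union of the cells that are clean at time $t-1$ and lie in $B(x_t,r_-)$, and let $m_t\le V$ be their number. These cells are reached at time $t$, so no cell is used twice. Define

$$W_t=\Lambda\sum_{i\le t,\ i\text{ quiet}}m_i,\qquad J_t=\big\{\max\nolimits_{U_t}f\ge\eta+2\eta^{-2}\big\}.$$

Both $W_t$ and the event that round $t$ is quiet are $\mathcal F_{t-1}$-measurable. By Lemma 3(i), $\mathbb P_{t-1}[J_t]=(1+o(1))\Lambda m_t$.

**Step 1: $W_T$ has an exponential tail.** Fix $u\ge0$ and $b>0$. If $J_t$ occurs in a quiet round, then either that round is the last quiet one or $U_t$ contains a missed cell. Hence

$$\sum_t\mathbf 1\{t\text{ quiet},\ u<W_t\le u+b,\ J_t\}\le\mathbf 1\{u<W_T\le u+b\}+\#\{\text{missed cells}\}.$$

The increments of $W$ are at most $\Lambda V=o(1)$, so the left-hand side has expectation at least $(b-o(1))\,\mathbb P[W_T>u+b]$. Lemma 6 then gives

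$$(1+b)\,\mathbb P[W_T>u+b]\le\mathbb P[W_T>u]+o(1).$$

Iterating a fixed number of times and then letting $b\to0$, we obtain for each fixed $u$ that

$$\mathbb P[W_T>u]\le e^{-u}+o(1).\tag{9}$$

**Step 2: $W_T$ is large if $N>T$.** Call a cell *covered* if it lies in $B(x_t,r_-)$ for some regular round $t$. By Lemma 7, on $\{N>T\}$ there are $(1-o(1))T$ regular rounds, outside an event of probability $o(1)$.

For a greedy algorithm, the balls $B(x_t,r_-/2)$ around the regular queries are disjoint, and at least a fraction $2^{-d}$ of each lies in $D$. With restarts, the balls $B(x_t,r_-)$ are disjoint and lie in $D$. The number of covered cells is therefore at least $(c-o(1))TV$, with $c=4^{-d}$ and $c=1$ respectively.

Take a covered cell, and let $t$ be the first regular round that covers it. If the cell is clean at time $t-1$, it is counted in $m_t$. Otherwise, by Lemma 2(iii) with $Y$ the set of all irregular queries, one of the following holds:

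- The cell is deviant.
- It belongs to the exceptional family of at most $\eta^{O(1)}|Y|$ cells.
- It is within distance $r_+$ of an earlier regular query $x_i$, but is not contained in $B(x_i,r_-)$.

The first two cases account for $o(T)$ cells in probability, by Lemmas 5(i) and 7. In the third case, the cell lies in the shell around $x_i$ with radii $r_--\sqrt d$ and $r_++\sqrt d$. These shells have total volume $o(TV)$.

It follows that $W_T\ge cs-o(1)$ on $\{N>T\}$, outside an event of probability $o(1)$. By (9), $\mathbb P[N>T]\le e^{-cs}+o(1)$, which proves both theorems. ∎

### A.4 Proofs of the Lower Bounds

If $N\le T$, then the cell containing $x_N$ is reached and occupied. Theorem 3(ii) thus follows from Lemma 5(ii) and Markov's inequality.

For Theorem 3(i), we separate near and far cells as in the Chen–Stein method (Chen, 1975). List the cells reached by time $T$ as $C_1,C_2,\dots$ in the order they are reached, breaking ties by a fixed rule. Let $I$ be the index of the first occupied cell, with $I=\infty$ if there is none. We claim that for the Matérn kernel, uniformly in $n$,

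$$\mathbb P[I\le n]\le1-(1-\Lambda)^n+o(1).\tag{10}$$

If $N\le T$, then $I$ is at most the number of cells reached by time $N$, which is at most $(1+o(1))TV$. Hence (10) implies the theorem.

**Step 1: Conditioning on the far field.** For a cell $C$, let $\mathcal G_C$ be generated by the random seed and all values of $f$ at distance at least $r_+$ from $C$. Set $Z_C=\mathbb P[C\text{ is occupied}\mid\mathcal G_C]$. Every query before round $\tau_C$ lies in this far set. Hence $\tau_C$, the observations before it, and the locations $x_1,\dots,x_{\tau_C}$ are all $\mathcal G_C$-measurable.

Suppose that $\tau_C=t$ and that $C$ is clean at time $t-1$. Given $\mathcal F_{t-1}$, the field $\mathbb E[f\mid\mathcal G_C]-\mu_{t-1}$ is centered Gaussian. Its covariance is dominated by $k$, and its variance on $C$ is at most $\delta^2$ by Lemma 2. By (6), it is bounded by $w$ on $C$ with conditional probability $1-o(1)$. In that case, Lemma 3(i) gives $Z_C=(1+o(1))\Lambda$.

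The same lemma gives $\mathbb E_{t-1}Z_C=(1+o(1))\Lambda$. Since $Z_C\ge0$, these two facts imply $\mathbb E_{t-1}(Z_C-\Lambda)_+=o(\Lambda)$. There are $O(1/\Lambda)$ reached cells, and those not clean at time $\tau_C-1$ are covered by Lemma 5(i). Therefore

$$\sum_C\mathbb E\big[(Z_C-\Lambda)_+\mathbf 1\{\tau_C\le T\}\big]=o(1).\tag{11}$$

**Step 2: Bounding the hazard rate.** Let $A_{C,j}$ be the event that $C_j=C$ and that no cell among $C_1,\dots,C_{j-1}$ at distance at least $r_+$ from $C$ is occupied. This event belongs to $\mathcal G_C$, so

$$\mathbb P[I=j]\le\sum_C\mathbb E[Z_C\mathbf 1_{A_{C,j}}]\le\Lambda\sum_C\mathbb P[A_{C,j}]+\sum_C\mathbb E\big[(Z_C-\Lambda)_+\mathbf 1_{A_{C,j}}\big].$$

For fixed $j$, the events $A_{C,j}$ are disjoint. On each of them, either $I\ge j$ or $C_j$ is within distance $r_+$ of $C_I$. The latter can happen for only $O(V)$ values of $j$.

Combining this with (11) gives $\mathbb P[I=j]\le\Lambda\,\mathbb P[I\ge j]+e_j$, where $e_j\ge0$ and $\sum_je_j=O(\Lambda V)+o(1)=o(1)$. Thus $\mathbb P[I>j]\ge(1-\Lambda)\mathbb P[I>j-1]-e_j$, and (10) follows by induction. ∎

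### A.5 Proof of Theorem 4

A ball of radius $3r$ contains at most $n_d$ regular queries, where $n_d$ depends only on $d$. Since $d\ge2$, we can fix $\epsilon=\epsilon(d)\in(0,\frac12)$ with the following property: any $n_d$ balls of radius $(1+\epsilon)r$, centered at distance at least $(2-\epsilon)r$ from a point $z$, cover less than a fraction $2^{-d}$ of the sphere of radius $r$ around $z$.

Let $n=\min\{N,T\}$. Call a round $t\le n$ *wasteful* if $x_t$ is within $(2-\epsilon)r$ of an earlier query. Call it *open* if it is not wasteful and, within distance $3r$ of $x_t$, every earlier query is regular and every cell unreached at time $t-1$ is clean. Being open is an $\mathcal F_{t-1}$-measurable event.

Non-wasteful queries are $r$-separated, so each irregular query or deviant cell is within $3r$ of only $O(1)$ of them. By Lemmas 5(i) and 7, all but $o(T)$ rounds are wasteful or open, in probability.

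Consider an open round $t$. At least a fraction $2^{-d}$ of the sphere of radius $r$ around $x_t$ lies in $D$. By the choice of $\epsilon$, some $x\in D$ on this sphere is at distance at least $(1+\epsilon)r$ from all earlier queries. The cells of $x$ and $x_t$ are then clean at time $t-1$, and the posterior covariance of $f(x)$ and $f(x_t)$ is $1/\eta+O(\delta^2)$.

With conditional probability $\Psi(1)$, we observe $f(x_t)\ge\mu_{t-1}(x_t)+\sigma_{t-1}(x_t)$. In that case,

$$\mu_t(x)\ge\frac{1-o(1)}{\eta},\qquad q_t(x)=\frac{1+o(1)}{\eta^2},\qquad\text{and hence}\qquad p_t(x)\ge(e^{1/2}-o(1))\,\xi .$$

Clean cells have $p_t=(1+o(1))\xi$, so PG does not select its next query in a clean cell. Unless $t=n$, round $t+1$ is therefore not open.

The number of open rounds with such an observation differs from $\Psi(1)$ times the number of open rounds by a martingale of variance at most $T$. Writing $n'$ for the number of wasteful rounds, we conclude that $n'\ge\Psi(1)(n-n')-o(T)$ in probability. Hence $n'\ge n/8-o(T)$.

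In a wasteful round, $B(x_t,r)$ shares a ball of radius $\epsilon r/2$ with an earlier ball $B(x_i,r)$. Such a round reaches at most $(1-(\epsilon/2)^d+o(1))V$ new cells. With $c_d=(\epsilon/2)^d/8$, the number of cells reached by time $n$ is thus at most $(1-c_d+o(1))TV$, with probability $1-o(1)$. The theorem follows from (10). ∎
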